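\documentclass[11pt, letterpaper]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\ind}{\mathbf{1}}
\newcommand{\Rev}{\textnormal{Rev}}
\newcommand{\SRev}{\textnormal{SRev}}
\newcommand{\BRev}{\textnormal{BRev}}
\newcommand{\pay}{\textnormal{pay}}
\newcommand{\bt}{\mathbf{t}}
\newcommand{\bs}{\mathbf{s}}
\newcommand{\bq}{\mathbf{q}}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}

\title{A Leave-One-Out Analysis of Simple Mechanisms \\ under Graphical Dependencies}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A seller facing one subadditive buyer with independent items can earn a constant fraction of the optimal revenue by pricing either the individual items ($\SRev$) or the grand bundle ($\BRev$). Livanos, Patton, and Singla (2024) extended this guarantee to dependent items. If the buyer's type is drawn from a Markov Random Field (MRF) of maximum weighted degree $\Delta$, they bound the optimal revenue by $10 \cdot \SRev + (348\Delta+110)\cdot\BRev$.

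\medskip

We give a short, self-contained proof of their theorem. In the same model, a single buyer with monotone subadditive MRF valuations, it yields the stronger bound $3\cdot\SRev + (24\Delta+15)\cdot\BRev$. The proof needs no core-tail decomposition, concentration theorem, or duality. It works with one quantity: the smallest value that remains when one item is removed from the grand bundle.
\end{abstract}

\section{Introduction}\label{sec:intro}

Most guarantees for simple multi-item auctions assume that a buyer's interest in one item says nothing about her interest in another. Some restriction of this kind is unavoidable, but exact independence is more than one needs: the guarantees degrade gracefully when the dependencies are bounded. In this paper, we give an elementary explanation of this fact for a single subadditive buyer.

\medskip
\noindent\textbf{Auction Design.}
A seller has $n$ items and knows the distribution of the buyer's valuation $v : 2^{[n]} \to \R_+$. Attaining the optimal revenue $\Rev$ may require a large menu of lotteries, so one compares it with the revenue of the best item prices ($\SRev$) and of the best grand-bundle price ($\BRev$). For independent items, $\max\{\SRev,\BRev\}$ is a constant-factor approximation. This was proved by Babaioff et al.~\cite{BILW20} for an additive buyer and by Rubinstein and Weinberg~\cite{RW18} for a subadditive buyer, and Cai and Zhao~\cite{CZ17} lowered the latter factor from $338$ to $40$.\footnote{The item pricings of \cite{CZ17} let the buyer take at most one item. Our proofs apply unchanged to that variant.} Under arbitrary correlations, no finite factor is possible \cite{HN19}.

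\medskip
\noindent\textbf{Markov Random Fields.}
A Markov Random Field (MRF) describes dependencies by potentials on the edges of a hypergraph. Its maximum weighted degree $\Delta$ limits the influence of the other items on any one item, and $\Delta=0$ means independence. Cai and Oikonomou~\cite{CO21} obtained $e^{O(\Delta)}$-approximations for additive and unit-demand buyers in this model. Livanos, Patton, and Singla~\cite{LPS24} made the dependence on $\Delta$ linear and covered all subadditive buyers. Their main theorem \cite[Theorem 1.3]{LPS24} states that
\begin{equation}\label{eq:lps}
\Rev \leq 10\cdot\SRev + (348\Delta+110)\cdot\BRev .
\end{equation}

Their proof splits the items into a low-value core and a high-value tail, and separates the two with an approximate marginal mechanism lemma. For the tail, it proves a preliminary revenue bound that is exponential in $\Delta$, sums this bound over all possible tail sets, and compares the result with a proxy for $\SRev$. For the core, it passes to a product distribution and invokes Schechtman's concentration inequality \cite{Sch03,RW18}. We show that most of these steps can be avoided.

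\subsection{Our Results and Techniques}

\noindent\textbf{Auction Design.}
Our main contribution is a simpler proof of \eqref{eq:lps}, which also improves each of its constants.

\begin{theorem}\label{thm:main}
If a single buyer has monotone subadditive valuations drawn from an MRF of maximum weighted degree $\Delta$, then
\[
\Rev \leq 3\cdot\SRev + (24\Delta+15)\cdot\BRev .
\]
When $\Delta=0$, the coefficient of $\BRev$ can be lowered to $11$.
\end{theorem}

Since additive valuations are subadditive, Theorem~\ref{thm:main} also implies the bound $(44\Delta+12)\cdot\SRev+70(\Delta+1)\cdot\BRev$ for an additive buyer \cite[Theorem 1.1]{LPS24}, which originally had its own proof. Changing one line of the argument improves the factor $44\Delta+14$ for a unit-demand buyer \cite[Theorem 1.2]{LPS24}.

\begin{theorem}\label{thm:ud}
If a single buyer has unit-demand valuations drawn from an MRF of maximum weighted degree $\Delta$, then $\Rev \leq (24\Delta+14)\cdot\SRev$.
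\end{theorem}

We do not revisit the results of \cite{LPS24} on prophet inequalities and contention resolution.

\medskip
\noindent\textbf{High-level Technique.}
Define the \emph{leave-one-out value} of a valuation $v$ as
\[
W(v) := \min_{i\in[n]} v([n]\setminus\{i\}).
\]
First, we show that $\Rev \leq 3\cdot\SRev+3\cdot\E[W]$ for a subadditive buyer, however the items are correlated (Lemma~\ref{lem:loo}). Up to an error of $W$, the buyer cares about just one item, and to such a buyer any menu looks like a random posted price. We post a third of this price on each item and compare payments valuation by valuation. This takes the place of the marginal mechanism lemma and the entire tail analysis.

Second, we show that $\E[W] = O(\Delta+1)\cdot\BRev$. Scan the items until their value first exceeds $x$, and leave out the item at which this happens. If $W>2x$, the unscanned items must also be worth more than $x$. So two unlikely events must occur, and $\Pr[W>2x]$ decays like $1/x^2$. Because the item that crosses the threshold is left out, its size does not matter, and we never truncate item values. Dependencies multiply this tail bound by $O(e^{8\Delta})$, and integration turns that factor into its logarithm.

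\subsection{Further Related Work}

\noindent\textbf{Origins of the Ingredients.}
Treating a favorite item separately and paying for the others with their value is an established approach \cite{CMS10,HN17,CDW16,CZ17}. In particular, Chawla, Malec, and Sivan~\cite{CMS10} bound the revenue from a unit-demand buyer by that of a single-parameter auction plus the second-highest value, which is $W$ in their setting. Viewing a one-item menu as a random price is classical \cite{Mye81}. Discounting prices to absorb an error in the valuation underlies the marginal mechanism lemmas of \cite{RW18,LPS24}, and Chawla, Teng, and Tzamos~\cite{CTT19} obtain scaled item prices from buy-many menus.

Our scan is the first-passage argument behind the Hoffmann-J{\o}rgensen inequality \cite{Hof74}. The coloring and coupling in Lemma~\ref{lem:suffix} are adapted from \cite[Section 4.2]{LPS24}. There they compare the MRF with a product distribution in preparation for the concentration theorem. Here they compare the conditioned MRF with the MRF itself, so that the definition of $\BRev$ finishes the argument.

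\medskip
\noindent\textbf{Independent Items.}
For an additive buyer with independent items, Huang~\cite{Hua26} recently proved $\Rev\leq\SRev+\frac{\pi^2}{6}\BRev$, also without duality or a core-tail decomposition. That argument uses additivity and tensorization over independent coordinates. For a unit-demand buyer with independent items, Jin and Lu~\cite{JL26} obtain a factor of $3$. In these two settings their constants are better than ours.

\medskip
\noindent\textbf{Online Problems.}
Gao et al.~\cite{GGPS25} give $O(\Delta)$-competitive algorithms for several online covering and allocation problems with MRF inputs. Their objectives are cost and welfare.

\section{Model and a Leave-One-Out Revenue Bound}\label{sec:model}

We first recall the model of \cite{CO21,LPS24}. We then prove the half of the argument that does not depend on the distribution.

\subsection{Markov Random Field Model for Buyer Valuations}

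\begin{definition}
An \emph{MRF} is specified by finite or countable sets $\Omega_1,\dots,\Omega_n$, a set of hyperedges $E\subseteq 2^{[n]}$, and potentials $\psi_i:\Omega_i\to\R$ and $\psi_e:\prod_{i\in e}\Omega_i\to\R$. It defines a random vector $\bt$ in $\Omega=\prod_i\Omega_i$ with
\[
\Pr[\bt=\bs]\propto\exp\Big(\sum_{i\in[n]}\psi_i(s_i)+\sum_{e\in E}\psi_e(\bs_e)\Big).
\]
Its \emph{maximum weighted degree} is $\Delta:=\max_{i\in[n]}\sup_{\bs\in\Omega}\big|\sum_{e\ni i}\psi_e(\bs_e)\big|$.
\end{definition}

We need only one property of MRFs, a variant of \cite[Lemma 1]{CO21}.

\begin{lemma}\label{lem:mrf}
For all $j\in[n]$, $\omega\in\Omega_j$, and $\bs,\bs'\in\Omega$,
\[
\Pr[t_j=\omega\mid\bt_{<j}=\bs_{<j}]\leq e^{4\Delta}\cdot\Pr[t_j=\omega\mid\bt_{<j}=\bs'_{<j}].
\]
\end{lemma}
\begin{proof}
Given all the other coordinates, the probability that $t_j=\omega$ is proportional to the weight $\exp(\psi_j(\omega)+\sum_{e\ni j}\psi_e)$. Changing those coordinates changes each weight, and hence the total weight, by a factor between $e^{-2\Delta}$ and $e^{2\Delta}$. So any two of these conditional probabilities of $\omega$ are within a factor $e^{4\Delta}$. Both probabilities in the lemma are averages of them.
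\end{proof}

\begin{definition}
Take the sets $\Omega_i$ to be disjoint, and let $g:2^{\Omega_1\cup\dots\cup\Omega_n}\to\R_+$ be monotone with $g(\emptyset)=0$. A buyer with \emph{MRF valuations} draws a type $\bt$ from the MRF and values a set $S\subseteq[n]$ at
\[
v(S)=v_{\bt}(S):=g(\{t_i:i\in S\}).
\]
\end{definition}

Note that $v_{\bt}(S)$ depends only on the coordinates of $\bt$ in $S$. The buyer is \emph{subadditive} if always $v(S\cup T)\leq v(S)+v(T)$. Special cases are the \emph{additive} buyer, with $v(S)=\sum_{i\in S}v(\{i\})$, and the \emph{unit-demand} buyer, with $v(S)=\max_{i\in S}v(\{i\})$.

\subsection{Auction Design Model}

A mechanism is a menu $M$ of options $(\Gamma,p)$, where $\Gamma$ is a distribution over sets of items and $p\geq0$ is a price. Every menu contains $(\emptyset,0)$. The buyer selects an option maximizing her utility $\E_{S\sim\Gamma}[v(S)]-p$, and $\Rev$ is the supremum of her expected payment over all menus.

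Under item prices $\bq=(q_1,\dots,q_n)$, the buyer takes a set $S$ maximizing $v(S)-\sum_{i\in S}q_i$. Let $\pay_{\bq}(v)$ be her payment. We break ties against the seller here, so our bounds hold under every tie-breaking rule. Define
\[
\SRev:=\sup_{\bq}\E_v[\pay_{\bq}(v)]
\qquad\text{and}\qquad
\BRev:=\sup_{x>0}\;x\cdot\Pr[v([n])\geq x].
\]
We allow $q_i=\infty$, meaning that item $i$ is not offered.\footnote{This does not change $\SRev$. Replacing $\infty$ by $L$ leaves $\pay_{\bq}(v)$ unchanged once $L>v([n])$, so we may let $L\to\infty$ and apply Fatou's lemma.}

\subsection{Leave-One-Out Bound for Subadditive Valuations}

\begin{lemma}\label{lem:loo}
For a single buyer with any distribution over monotone subadditive valuations,
\[
\Rev\leq 3\cdot\SRev+3\cdot\E[W].
\]
\end{lemma}
\begin{proof}
Fix a menu $M$. A buyer who wants only item $i$, and values it at $x\geq0$, would get utility
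\[
u_i(x):=\sup_{(\Gamma,p)\in M}\Big\{x\cdot\Pr_{S\sim\Gamma}[i\in S]-p\Big\}.
\]
The function $u_i$ is convex, nondecreasing, and $1$-Lipschitz, with $u_i(0)=0$. Its right derivative is therefore the distribution function of a random variable $P_i\in[0,\infty]$, and
\[
u_i(x)=\int_0^x\Pr[P_i\leq y]\,dy=\E\big[(x-P_i)^+\big].
\]
Draw the $P_i$ independently of each other and of the buyer, and post the item prices $q_i:=P_i/3$.

Now fix a valuation $v$. Let $i$ attain the minimum in $W=W(v)$, and let $x=v(\{i\})$. By monotonicity and subadditivity, every set $S$ satisfies
\begin{equation}\label{eq:sandwich}
x\cdot\ind_{i\in S}~\leq~ v(S)~\leq~ x\cdot\ind_{i\in S}+W .
\end{equation}
Suppose the buyer selects $(\Gamma,p)$ from $M$, and let $\pi=\Pr_{S\sim\Gamma}[i\in S]$. Her utility is at least $u_i(x)$, by the left side of \eqref{eq:sandwich} applied to every option, and at most $x\pi+W-p$, by the right side. Together with the definition of $u_i$, this gives
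\[
u_i(x)\leq x\pi+W-p\qquad\text{and}\qquad u_i(3x)\geq 3x\pi-p .
\]
Eliminating $x\pi$, we get
\begin{equation}\label{eq:payment}
2p-3W~\leq~ u_i(3x)-3u_i(x)~=~3\,\E_{\bq}\big[(x-q_i)^+-(x-3q_i)^+\big].
\end{equation}

Consider the same buyer facing a realization of the prices $\bq$.
\begin{itemize}
\item If she buys item $i$, the bracket in \eqref{eq:payment} is at most $2q_i\leq 2\,\pay_{\bq}(v)$.
\item If she does not, her utility is at most $W$ by \eqref{eq:sandwich}. She could have taken $\{i\}$ or $\emptyset$, so $(x-q_i)^+\leq W$, and the bracket is at most $W$.
\end{itemize}
In both cases the bracket is at most $2\,\pay_{\bq}(v)+W$, so \eqref{eq:payment} yields
\[
p\leq 3\,\E_{\bq}[\pay_{\bq}(v)]+3W .
\]
Take the expectation over $v$. Since $\bq$ is independent of $v$, we have $\E[\pay_{\bq}(v)]\leq\SRev$, and the lemma follows.
\end{proof}

\section{Subadditive Buyer Mechanisms}\label{sec:subadditive}

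It remains to bound $\E[W]$ for a subadditive buyer with MRF valuations. Write
\[
B:=\BRev,\qquad k:=\lceil e^{4\Delta}\rceil\leq 2e^{4\Delta},\qquad (i,n]:=\{i+1,\dots,n\}.
\]
We may assume $0<B<\infty$, as our bounds are trivial otherwise. By the definition of $\BRev$,
\begin{equation}\label{eq:bundle}
\Pr[v([n])>x]\leq B/x\qquad\text{for all }x>0 .
\end{equation}

\subsection{Conditioning on a Prefix}

Whatever the first $i$ coordinates of the type are, the remaining items obey \eqref{eq:bundle} up to a factor $k^2$.

\begin{lemma}\label{lem:suffix}
For all $i\in[n]$, $\bs\in\Omega$, and $x>0$,
\[
\Pr\big[v((i,n])>x \;\big|\; \bt_{\leq i}=\bs_{\leq i}\big]\leq k^2B/x .
\]
\end{lemma}
\begin{proof}
Draw $\bt$ from the conditional distribution. Independently, give each item of $(i,n]$ an independent uniform color from $[k]$, and let $R$ be the set of items of color $1$. If $v_{\bt}((i,n])>x$, then by subadditivity some color class is worth more than $x/k$. By symmetry and a union bound,
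\[
\Pr[v_{\bt}((i,n])>x]\leq k\cdot\Pr[v_{\bt}(R)>x/k].
\]
It suffices to construct an \emph{unconditioned} MRF sample $\bt'$ that agrees with $\bt$ on $R$. Indeed, then $v_{\bt}(R)=v_{\bt'}(R)\leq v_{\bt'}([n])$, so $\Pr[v_{\bt}(R)>x/k]\leq kB/x$ by \eqref{eq:bundle}.

Set $\bt_{\leq i}=\bs_{\leq i}$, draw $\bt'_{\leq i}$ from its marginal under the MRF, and process $j=i+1,\dots,n$ in order. Let $\mu$ and $\nu$ be the distributions of coordinate $j$ given the prefixes $\bt_{<j}$ and $\bt'_{<j}$, respectively. Draw $t_j\sim\mu$ and the color of $j$ independently, which gives $\bt$ and the colors their required joint distribution. If the color is $1$, set $t'_j=t_j$. Otherwise (so $k\geq2$), draw $t'_j$ from $(k\nu-\mu)/(k-1)$, which is a probability distribution because $\mu\leq k\nu$ by Lemma~\ref{lem:mrf}. Given all earlier steps, $t'_j$ has distribution
\[
\frac1k\cdot\mu+\frac{k-1}{k}\cdot\frac{k\nu-\mu}{k-1}=\nu .
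\]
Hence $\bt'$ is a sample from the MRF, and it agrees with $\bt$ on $R$.
\end{proof}

\subsection{\texorpdfstring{$\max\{\SRev,\BRev\}$ is $O(\Delta+1)$-approximate}{max\{SRev, BRev\} is O(Delta+1)-approximate}}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Fix $x>0$, and let $\tau$ be the first index with $v([\tau])>x$, if there is one. Suppose $W>2x$. Then $\tau$ exists because $v([n])\geq W$, and leaving out item $\tau$ gives
\begin{equation}\label{eq:split}
W~\leq~ v([n]\setminus\{\tau\})~\leq~ v([\tau-1])+v((\tau,n]).
\end{equation}
Since $v([\tau-1])\leq x$, we must have $v((\tau,n])>x$. The event $\{\tau=i\}$ is determined by $\bt_{\leq i}$, so Lemma~\ref{lem:suffix} and \eqref{eq:bundle} give
\begin{equation}\label{eq:square}
\Pr[W>2x]~\leq~\sum_{i\in[n]}\Pr[\tau=i]\cdot\frac{k^2B}{x}
~=~\Pr[v([n])>x]\cdot\frac{k^2B}{x}~\leq~\Big(\frac{kB}{x}\Big)^2 .
\end{equation}
That is, $\Pr[W>z]\leq(cB/z)^2$ for all $z>0$, where $c=2k$. We also have $\Pr[W>z]\leq B/z$, by \eqref{eq:bundle} and $W\leq v([n])$. Therefore
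\begin{equation}\label{eq:integral}
\E[W]~\leq~ B+\int_B^{c^2B}\frac{B}{z}\,dz+\int_{c^2B}^{\infty}\frac{c^2B^2}{z^2}\,dz~=~(2+2\ln c)\cdot B,
\end{equation}
and Lemma~\ref{lem:loo} yields
\begin{equation}\label{eq:final}
\Rev\leq3\cdot\SRev+(6+6\ln c)\cdot\BRev .
\end{equation}
As $c\leq4e^{4\Delta}$, the last coefficient is at most $24\Delta+6+6\ln4<24\Delta+15$. If $\Delta=0$, then $c=2$ and the coefficient is $6+6\ln2<11$.
\end{proof}

\section{Unit-Demand Buyer Mechanisms}\label{sec:unit-demand}

\begin{proof}[Proof of Theorem~\ref{thm:ud}]
For a unit-demand buyer, the sum in \eqref{eq:split} can be replaced by a maximum. So $W>x$ already forces $v((\tau,n])>x$, and the right side of \eqref{eq:square} bounds $\Pr[W>x]$. Thus \eqref{eq:integral} and \eqref{eq:final} hold with $c=k\leq2e^{4\Delta}$, which gives
\[
\Rev\leq3\cdot\SRev+(24\Delta+11)\cdot\BRev .
\]
Finally, a common price $p$ on all items makes a sale whenever $v([n])=\max_i v(\{i\})>p$. Hence $\BRev\leq\SRev$, and the theorem follows.
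\end{proof}

\end{document}
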